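\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\fixes}{\leavevmode\par\noindent\textup{\textbf{fixes}}\ }
\newcommand{\assumes}{\par\noindent\textup{\textbf{assumes}}\ }
\newcommand{\shows}{\par\noindent\textup{\textbf{shows}}\ }
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\enc}[1]{\langle #1\rangle}

\title{Deciding String Constraints with Variables in Regular Expressions, Except under Complemented Stars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Automata-based string solvers describe the possible values of each variable by a regular language. This loses information once a string is used twice, searched for, or substituted into a template. Letting regular expressions mention string variables keeps the information, but raises the question of whether the resulting constraints can still be solved.

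In this paper, we consider conjunctions and disjunctions of word equations and memberships in regular expressions with variables, intersection and complement. We prove that satisfiability over a finite alphabet is decidable, provided that no variable lies under a star that itself lies under a complement. The operators may otherwise be nested freely, and the equations are arbitrary. The proviso cannot be dropped: adding constraints $x\notin(y\cup z)^*$ makes the problem undecidable. The theorem covers negated containment, replacement of the first occurrence of a variable pattern, and backreferences to groups captured outside stars, all in one theory. It follows from a computable, although very large, bound on the length of a shortest solution.
\end{abstract}

\section{Introduction}

Programs often use one string to process another. They search a message for a delimiter chosen at run time, remove a secret from a log, or copy a field into every row of a page. To decide whether such a program can reach an unsafe state, a string solver must reason about all the occurrences of one unknown word in another.

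Many solvers work by propagating regular languages. The certified solver CertiStr of Kan, Lin, R\"ummer and Schrader~\cite{certistr} is a particularly clear instance. It pushes symbolic automata forward through concatenations and then tests them for emptiness. This is complete for acyclic constraints with the \emph{tree property}, under which no variable is used twice on right-hand sides. Otherwise the solver may answer \emph{unknown}, because an automaton for $xx$ does not record that the two halves agree. Its authors name string replacement and capture groups as the next operations to support. Both create such correlations, often between unboundedly many copies of a string.

A natural remedy is to leave the variables in the propagated language. The image of $xx$ is then the expression $xx$, a filled-in template is an expression such as $(x\,\texttt{;})^*$, and a field that avoids a delimiter $d$ lies in $\neg(\Gamma^*d\,\Gamma^*)$, where $\Gamma$ is the alphabet. The whole difficulty now moves to the emptiness test: are there values of the variables for which a given expression matches some word?

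This question contains three problems that have been studied separately. Intersecting two concatenations gives word equations~\cite{makanin,schulz}. The constraint $x\in y^*$ gives existential arithmetic with divisibility~\cite{beltyukov,lipshitz}. Complement gives negated containment, whose decidability was shown only recently, for one such predicate together with regular constraints and chain-free equations~\cite{notcontains}.

\paragraph{Contributions.}
Call an expression \emph{admissible} if no variable lies under a star that itself lies under a complement. We show that the emptiness test is decidable for admissible expressions. Complements may alternate with concatenations to any depth, and stars and intersections may be nested freely above them. No tree, straight-line or chain-free condition is imposed. In summary:
\begin{itemize}
\item A satisfiable admissible expression has a solution whose length is bounded by a computable function of its size, independently of the alphabet (Theorem~\ref{thm:small}). Hence word equations with admissible memberships are decidable over finite alphabets (Theorem~\ref{thm:dec}).
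\item This decides the quantifier-free theory of concatenation, regular membership, containment and first-occurrence replacement. It also handles two restricted uses of \textsf{replaceAll}, and backreferences to groups captured outside stars (Section~\ref{sec:ops}).
\item A single inadmissible predicate, $x\notin(y\cup z)^*$, makes the theory undecidable, already over one letter (Theorem~\ref{thm:undec}).
\end{itemize}
The result concerns decidability. We claim no practical running time, and the fragment has no general length constraints.

\section{Motivating Example}

Consider a program that deletes a secret key from its input and prints the result some number of times. We ask whether the key can appear in the output, although the input does not contain two disjoint copies of it:
\begin{align}
\mathit{key}&\in\texttt{[a-z]}^+ \label{ex1}\\
\wedge\quad \mathit{input}&\in\neg(\Gamma^*\,\mathit{key}\,\Gamma^*\,\mathit{key}\,\Gamma^*)\\
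\wedge\quad \mathit{clean}&=\mathsf{replace}(\mathit{input},\mathit{key},\eps)\\
\wedge\quad \mathit{page}&\in(\mathit{clean}\,\texttt{;})^*\cap\Gamma^*\,\mathit{key}\,\Gamma^* \label{ex4}\\
[\,\wedge\quad \mathit{clean}&\in\neg(\Gamma^*\,\mathit{key}\,\Gamma^*)\,] \label{ex5}
\end{align}
Without \eqref{ex5} the formula is satisfiable: take $\mathit{key}=\texttt{ab}$ and $\mathit{input}=\texttt{aabb}$. With \eqref{ex5} it is unsatisfiable, since by \eqref{ex1} the key cannot extend across a semicolon. If the semicolon is removed from \eqref{ex4}, it is satisfiable again, with $\mathit{key}=\texttt{ab}$, $\mathit{input}=\texttt{ba}$ and $\mathit{page}=\texttt{baba}$.

The example also shows the obstacle to a decision procedure. One would like to shorten a long solution by deleting parts of it. But a deletion can create an occurrence of the key, as in the passage from \texttt{aabb} to \texttt{ab}. Moreover, the key may itself be one of the words that must be shortened.

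We control occurrences by choosing one position in the value of each variable and cutting the solution wherever the neighbourhood of a chosen position reappears. The pieces become the letters of a new instance, whose size does not depend on the radius of the neighbourhoods. At the largest usable radius some variable is periodic and can be eliminated by arithmetic. We then decrease the radius step by step while keeping the number of pieces bounded.

\section{String Constraint Fragment}
\label{sec:fragment}

An alphabet $\Gamma$ is a nonempty set, which we allow to be infinite in the proofs. \emph{Expressions} are given by
\[
e::=\eps\mid S\mid y\mid e\,e\mid e\cup e\mid e\cap e\mid\neg e\mid e^*,
\]
where $y$ is a variable and $S\subseteq\Gamma$ is a \emph{class} of letters, as in symbolic automata~\cite{dv}. An assignment $\sigma$ maps variables to $\Gamma^*$. The language $\Lang_\sigma(e)$ is defined as usual, with $\Lang_\sigma(y)=\{\sigma(y)\}$. Thus a variable has the same value in all iterations of a star. We write $\top$ for $\neg\emptyset$.

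The size $|e|$ is the number of nodes in the syntax tree, a class counting as one node. The \emph{shape} of $e$ is its syntax tree with the contents of the classes erased. The \emph{type} of a letter is the set of class leaves that contain it.

\begin{definition}[Flat and admissible expressions]
An expression is \emph{flat} if no variable lies under a star. It is \emph{admissible} if it is built from flat expressions by concatenation, union, intersection and star. Equivalently, no variable lies under a star that lies under a complement.
\end{definition}

Our constraint language is
\[
c::=t\in e\mid c\wedge c\mid c\vee c,
\]
where $t$ is a concatenation of letters and variables and $e$ is admissible. An assignment $\sigma$ satisfies $t\in e$ if $\sigma(t)\in\Lang_\sigma(e)$. A word equation $t=t'$ is the atom $t\in t'$. The negation of an atom with a flat expression is again an atom.

A \emph{witness} of $e$ is a pair $(w,\sigma)$ such that $w\in\Lang_\sigma(e)$ and $\sigma(y)$ is a factor of $w$ for every variable $y$ of $e$. Its \emph{text} is $w$, its \emph{values} are the words $\sigma(y)$, and its \emph{length} is $|w|$.

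We use three classical results.
\begin{description}
\item[Word equations~\cite{makanin,schulz}.] Satisfiability of finite systems of word equations with regular constraints over a finite alphabet is decidable.
\item[Divisibility~\cite{beltyukov,lipshitz}.] The existential theory of $(\mathbb N;0,1,+,\le,\mid)$, called EPAD, is decidable.
\item[Critical factorization~{\cite[Ch.~8]{lothaire}}.] The \emph{local period} of a factorization $v=v'v''$ is the least length of a nonempty word $x$ such that one of $x,v'$ is a suffix of the other and one of $x,v''$ is a prefix of the other. Every word $v$ with $|v|\ge2$ has a factorization into two nonempty words whose local period is the least period of $v$.
\end{description}
Throughout, \emph{bounded in terms of} some numbers means bounded by a computable function of those numbers, independently of the alphabet and of the classes. We take all such functions to be monotone.

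\section{Solving String Constraints}
\label{sec:solve}

In this section we state the main theorems and derive them from three reductions. The reductions are proved in Section~\ref{sec:reductions}, using the operations of Section~\ref{sec:operations}.

\subsection{The Decision Procedure}

\begin{theorem}[Small witnesses]\label{thm:small}
There is a computable function $f$ such that every admissible expression $e$, over any alphabet, that has a witness has one of length at most $f(|e|)$.
\end{theorem}

\begin{theorem}[Decidability]\label{thm:dec}
Satisfiability of the constraints of Section~\ref{sec:fragment} over a finite alphabet is decidable.
\end{theorem}

\begin{proof}
Pass to disjunctive normal form. A conjunction $\bigwedge_{i\le n}t_i\in e_i$ with variables $y_1,\dots,y_k$ is satisfiable if and only if the admissible expression
\[
e=(t_1\cap e_1)\cdots(t_n\cap e_n)\,y_1\cdots y_k
\]
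has a witness. By Theorem~\ref{thm:small}, it suffices to try all texts of length at most $f(|e|)$ and all assignments of their factors to the variables.
\end{proof}

\subsection{Three Reductions}

The first reduction applies when every value contains a letter that is rare in the text.

\begin{lemma}[Rare letters]\label{lem:rare}
\fixes an expression $e$, a witness $(w,\sigma)$, and a set $R$ of letters.
\assumes at most $n$ positions of $w$ carry a letter of $R$, and every value contains a letter of $R$.
\shows $e$ has a witness of length at most $g(|e|,n)$, for a fixed computable function $g$ with $g(\cdot,n)\ge n$.
\end{lemma}

The second eliminates a variable whose value has a short period.

\begin{lemma}[Periodic value]\label{lem:periodic}
\fixes an admissible expression $e$ with $k\ge1$ variables.
\assumes (1) Theorem~\ref{thm:small} holds for expressions with fewer than $k$ variables, with a computable bound $f_{k-1}$; (2) $e$ has a witness in which some value lies in $\alpha\beta^*\gamma$, where $\alpha,\beta,\gamma$ are words of length at most $n$ and $\beta\ne\eps$.
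\shows $e$ has a witness whose length is bounded in terms of $|e|$ and $n$. The bound is obtained effectively from $f_{k-1}$.
\end{lemma}

The third changes the scale at which a witness is read. Positions of a word $z$ are numbered from $1$. The \emph{$\ell$-window} of a position $i$ is $z[i-\ell..i+\ell]$, and it exists if $\ell<i\le|z|-\ell$.

\begin{definition}[Rigid position]
A position $i$ of $z$ is \emph{$\ell$-rigid} if its $\ell$-window exists and $z[i-j..i-1]\ne z[i..i+j-1]$ for all $1\le j\le\ell$.
\end{definition}

An $\ell$-rigid position is also $\ell'$-rigid for every $\ell'\le\ell$.

\begin{lemma}[Change of scale]\label{lem:scale}
\fixes an admissible expression $e$ with $k\ge1$ variables, a witness $(w,\sigma)$, a number $\ell\ge0$, and a set $M$ of at most $k$ words of length $2\ell+3$. Let $M^-$ consist of these words with their first and last letters deleted.
\assumes the middle position of each word of $M$ is $\ell$-rigid, and every value has a factor in $M$.
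\shows there are an admissible expression $e'$ over some alphabet and a witness $(W,\sigma')$ of $e'$ with the following properties. The expression $e'$ has the same variables as $e$, and $|e'|\le h(|e|)$ for a fixed computable function $h$.
\begin{enumerate}
\item[(a)] There is a set $R$ of letters such that every $\sigma'(y)$ contains a letter of $R$, and $W$ has as many occurrences of letters of $R$ as $w$ has occurrences of words of $M$.
\item[(b)] If $e'$ has a witness of length $n$, then $e$ has a witness in which every value has a factor in $M^-$ and the text has at most $n$ occurrences of words of $M^-$.
\item[(c)] If $\sigma(y)$ has no $(\ell+2)$-rigid position, then $\sigma'(y)\in\alpha\beta^*\gamma$ for words $\alpha,\beta,\gamma$ of length at most $16k$ with $\beta\ne\eps$.
\end{enumerate}
\end{lemma}

It is essential that the bound on $|e'|$ does not depend on $\ell$. We also use the following observation.

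\begin{lemma}[Renaming]\label{lem:rename}
Let $e$ and $e'$ have the same shape, let $(w,\sigma)$ be a witness of $e$, and let $\rho$ map the letters of $w$ injectively to the alphabet of $e'$. Suppose that, for every class $S$ of $e$ with counterpart $S'$ and every letter $a$ of $w$, $a\in S$ implies $\rho(a)\in S'$. Suppose that the converse holds too whenever $S$ lies under a complement. Then $(\rho(w),\rho\circ\sigma)$ is a witness of $e'$.
\end{lemma}

\begin{proof}
By induction on subexpressions, membership of a factor $v$ of $w$ implies the corresponding membership of $\rho(v)$, and the two are equivalent under a complement. Injectivity gives the equivalence for variables.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:small}}

We construct a bound $f_k$ for expressions with at most $k$ variables, effectively in $k$, and put $f(n)=f_n(n)$. A variable-free expression translates into a finite automaton that reads types and whose size is bounded in terms of $|e|$. This gives $f_0$.

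Let $e$ have $k\ge1$ variables and a witness $(w,\sigma)$. A word without a $1$-rigid position is empty or lies in $a^*b$ for some letters $a,b$. If some value is of this kind, Lemma~\ref{lem:periodic} applies with $n=1$.

Otherwise, let $L\ge1$ be the largest number such that every value has an $L$-rigid position. Choose one such position in each value. For $0\le\ell\le L$, let $M_\ell$ be the set of $\ell$-windows of the chosen positions, so that $M_{\ell+1}^-=M_\ell$. These sets remain fixed while the witness changes. Put $s=h(|e|)$.

For $\ell=L-1,\dots,0$ we construct an expression $e_\ell$ and a witness $V_\ell$ of it. Each $e_\ell$ comes from an application of Lemma~\ref{lem:scale} to $e$ with $M=M_{\ell+1}$, so $|e_\ell|\le s$. Some of the $V_\ell$ will be called \emph{new}.

The \emph{profile} of a witness of $e_\ell$ consists of the shape of $e_\ell$ and the vector that gives, for each type, the number of distinct letters of that type in the text. Write $P\le P'$ if two profiles have the same shape and their vectors are ordered componentwise.

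\emph{First step.} Apply Lemma~\ref{lem:scale} to $(w,\sigma)$ and $M_L$, obtaining $e_{L-1}$. Some value has no $(L+1)$-rigid position. By (c) and Lemma~\ref{lem:periodic}, $e_{L-1}$ has a witness $V_{L-1}$ of length at most $n_0$, where $n_0$ is computable from $|e|$ and $f_{k-1}$. This witness is new.

\emph{Further steps.} Suppose that $V_{\ell+1}$ has length $n$. By (b), $e$ has a witness in which every value has a factor in $M_{\ell+1}$ and the text has at most $n$ occurrences of words of $M_{\ell+1}$. Apply Lemma~\ref{lem:scale} to this witness and $M_{\ell+1}$, obtaining $e_\ell$. By (a) and Lemma~\ref{lem:rare}, $e_\ell$ has a witness $U$ of length at most $g(s,n)$. There are two cases.
\begin{itemize}
\item Some earlier new witness $V$ has a profile that is at most the profile of $U$. Then the letters of $V$ inject into those of $U$ with types preserved. By Lemma~\ref{lem:rename}, the renamed copy of $V$ is a witness of $e_\ell$. We take this copy as $V_\ell$.
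\item Otherwise we put $V_\ell=U$ and call it new.
\end{itemize}

\emph{The bound.} Define $n_{i+1}=g(s,n_i)$. A witness $V_\ell$ that is not new has the length of an earlier new one. By induction, the $i$-th new witness, counting from $0$, therefore has length at most $n_i$. Its profile $P_i$ has a shape of size at most $s$ and entries at most $n_i$. By construction, there are no $i<j$ with $P_i\le P_j$.

The finite sequences of profiles with these properties form a tree in which each node has a finite, computable set of children. By Dickson's lemma the tree has no infinite branch, and by K\"onig's lemma it is finite. We can thus compute its height $H$ from $s$, $k$ and $n_0$ by exhaustive search. The length of $V_0$ is at most $n_H$, however large $L$ is.

Finally, apply (b) to $V_0$. The set $M_0$ consists of single letters, so the resulting witness of $e$ satisfies the assumptions of Lemma~\ref{lem:rare} with $R=M_0$ and $n=n_H$. Hence $e$ has a witness of length at most $g(|e|,n_H)$. \qed

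\section{Operations on Symbolic Expressions}
\label{sec:operations}

The reductions use three operations: colouring the letters of a text, compressing the gaps between selected letters, and translating expressions on periodic words into arithmetic.

\subsection{Colouring}

Let $\pi:\Delta\to\Gamma$ be a map of alphabets, which we think of as forgetting colours. Suppose that each variable $y$ of $e$ is given a flat expression $T_y$ over $\Delta$, in new variables. Let $\hat e$ arise from $e$ by replacing each class $S$ with $\pi^{-1}(S)$ and each $y$ with $T_y$. If $e$ is admissible, so is $\hat e$.

\begin{lemma}[Correctness of colouring]\label{lem:colour}
Let $\hat w\in\Delta^*$, and let $\sigma$ and $\hat\sigma$ be assignments. Suppose that
\begin{equation}\label{eq:faithful}
v\in\Lang_{\hat\sigma}(T_y)\iff\pi(v)=\sigma(y)
\qquad\text{for all $y$ and all factors $v$ of $\hat w$.}
\end{equation}
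Then $\hat w\in\Lang_{\hat\sigma}(\hat e)$ if and only if $\pi(\hat w)\in\Lang_\sigma(e)$.
\end{lemma}

\begin{proof}
Prove the equivalence for all factors $v$ of $\hat w$ by induction on $e$. The factorizations of $v$ correspond bijectively to those of $\pi(v)$.
\end{proof}

\subsection{Compression}

Partition $\Delta$ into a set $\Lambda$ of \emph{low letters} and a set $B$ of \emph{separators}. Every word has a unique form $v=u_0b_1u_1\cdots b_ru_r$, with $r\ge0$, $b_i\in B$ and \emph{gaps} $u_i\in\Lambda^*$. Its \emph{code} is the word
\[
\enc v=[u_0]\,b_1\,[u_1]\cdots b_r\,[u_r]
\]
over the alphabet $B\cup\{[u]:u\in\Lambda^*\}$. A word is \emph{solid} if it begins and ends with a separator. For solid $v$, let $\enc v^\circ$ be $\enc v$ without its two outer letters $[\eps]$.

Divide the variables into \emph{low} and \emph{high} ones. An assignment $\sigma$ is \emph{proper} if low variables have values in $\Lambda^*$ and high variables have solid values. We then put $\sigma^\sharp(y)=\enc{\sigma(y)}^\circ$ for high $y$.

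A \emph{bracket expression} is an expression in the high variables whose classes are subsets of $B$ or \emph{brackets} $[C]$, where $C$ is an expression in the low variables. Once the low variables have values, $[C]$ denotes the ordinary class $\{[u]:u\in\Lambda^*\cap\Lang_\sigma(C)\}$.

\begin{lemma}[Correctness of compression]\label{lem:compress}
\fixes an admissible expression $e$ over $\Delta$.
\shows there is an admissible bracket expression $e^\sharp$ such that:
\begin{enumerate}
\item Its size, including the contents of its brackets, is bounded in terms of $|e|$.
\item The content of each bracket is admissible, and is flat if the bracket lies under a complement.
\item Fix any values in $\Lambda^*$ for the low variables. The witnesses of $e^\sharp$ are exactly the pairs $(\enc v,\sigma^\sharp)$ such that $\sigma$ is a proper assignment extending these values, $v\in\Lang_\sigma(e)$, and the values of the high variables are factors of $v$.
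\end{enumerate}
\end{lemma}

\begin{proof}
To each subexpression $e_1$ we attach an expression $C$ and a finite list of triples $(A,E,Z)$. Here $C,A,Z$ are expressions in the low variables and $E$ is a bracket expression. For all proper $\sigma$, all $u,u'\in\Lambda^*$ and all solid $c$, they satisfy:
\begin{itemize}
\item $u\in\Lang_\sigma(e_1)$ if and only if $u\in\Lang_\sigma(C)$;
\item $ucu'\in\Lang_\sigma(e_1)$ if and only if some triple has $u\in\Lang_\sigma(A)$, $\enc c^\circ\in\Lang_{\sigma^\sharp}(E)$ and $u'\in\Lang_\sigma(Z)$.
\end{itemize}
Below, primes mark the data of a second operand.

\emph{Atoms.} For $\eps$ or a low variable, $C$ is the atom itself and there are no triples. For a class $S$, take $C=S\cap\Lambda$ and the triple $(\eps,S\cap B,\eps)$. For a high variable $y$, take $C=\emptyset$ and $(\eps,y,\eps)$.

\emph{Boolean operations.} Apply the operation to the expressions $C$. For union, join the lists of triples. For intersection, take all triples $(A\cap A',E\cap E',Z\cap Z')$. The complement of one triple is the union of $(\neg A,\top,\top)$, $(\top,\neg E,\top)$ and $(\top,\top,\neg Z)$. For the complement of a list, intersect the complements of its triples.

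\emph{Concatenation.} Take $CC'$ and all triples
\[
(CA',E',Z'),\qquad(A,E,ZC'),\qquad(A,\;E\,[ZA']\,E',\;Z').
\]
They describe the cases in which only the second factor, only the first factor, or both factors contain separators.

\emph{Star.} Let the operand have the triples $(A_i,E_i,Z_i)$. Take $C^*$ and, for all $i,j$, the triple $(C^*A_i,E_{ij},Z_jC^*)$, where $E_{ij}$ denotes the union of the products
\[
E_{i_1}\,[Z_{i_1}C^*A_{i_2}]\,E_{i_2}\cdots[Z_{i_{t-1}}C^*A_{i_t}]\,E_{i_t}
\qquad(t\ge1,\ i_1=i,\ i_t=j).
\]
The indices list the iterations that contain separators. By Kleene's theorem, $E_{ij}$ can be built from the expressions $E_{i'}$ and these brackets by union, concatenation and star.

In the last two cases, splitting $\enc c^\circ$ at gap letters leaves only words of the form $\enc{c'}^\circ$ with $c'$ solid. So it does not matter how the expressions $E$ behave on other words.

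Using the data of $e$ itself, define
\[
e^\sharp=\Bigl([C]\cup\bigcup_{(A,E,Z)}[A]\,E\,[Z]\Bigr)\ \cap\ [\top](B\,[\top])^*\ \cap\bigcap_{y\text{ high}}\top\,(y\cap B\top\cap\top B)\,\top .
\]
The second part says that the text is a code $\enc v$. The third says that each value is $\enc c^\circ$ for a solid factor $c$ of $v$. This proves (3), and (1) follows from the construction.

In the induction, stars arise only from stars of $e$, and complements other than $\top$ arise only from complements of $e$. Both are applied only to data of the respective operand. Thus a variable-free subexpression yields variable-free data, and a flat one yields flat data, also inside brackets. This proves (2) and the admissibility of $e^\sharp$.
\end{proof}

\subsection{Periodic Words}

Let $\Lambda=\{1,\dots,m\}$, and let $\theta$ be the word $12\cdots m$.

\begin{lemma}[Translation into arithmetic]\label{lem:arith}
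Let $C$ be an admissible expression over $\Lambda$ with variables $x_1,\dots,x_r$. The set of tuples $(j,i_1,\dots,i_r)$ such that $\theta^j$ matches $C$ under the assignment $x_t\mapsto\theta^{i_t}$ is effectively definable in EPAD. If $C$ is flat, so is the complement of this set.
\end{lemma}

\begin{proof}
For $a\in\mathbb Z_m$, let $N_a(C)$ be the set of all $n$ such that the factor of length $n$ at offset $a$ of $\theta\theta\cdots$ matches $C$. This is a family of subsets of $\mathbb N$ with parameters $i_1,\dots,i_r$. We have to define $mj\in N_0(C)$.

Put $N_{a,a'}(C)=\{n\in N_a(C):a+n\equiv a'\pmod m\}$. Boolean operations commute with $N_a$, and
\[
N_a(CC')=\bigcup_{a'}\bigl(N_{a,a'}(C)+N_{a'}(C')\bigr).
\]
The set $N_a(x_t)$ is $\{mi_t\}$ if $a=0$ or $i_t=0$, and is empty otherwise. For variable-free $C$, the set $N_a(C)$ is effectively ultimately periodic. Hence flat expressions give Presburger-definable families, which settles the flat case by quantifier elimination.

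The set $N_a(C^*)$ consists of the sums along paths from $a$ in the graph on $\mathbb Z_m$ with edge labels $N_{a',a''}(C)$. By Kleene's theorem, the families of an admissible expression are therefore built from Presburger families by union, intersection, sum and star. Here the star $N^*$ is the set of finite sums of elements of $N$.

Call $N\subseteq\mathbb N$ \emph{$K$-convex} if it can be coloured with $K$ colours so that $(n+n')/2\in N$ whenever $n,n'\in N$ have the same colour. We show by induction that each family built as above is EPAD-definable and $K$-convex, for a computable $K$ that is independent of the parameters.

A Presburger family is a Boolean combination of linear inequalities and congruences modulo some $D$. Colour $n$ by $n\bmod 2D$ and by the truth values of the inequalities. The midpoint of two numbers of the same colour is an integer that satisfies the same atoms as they do.

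Union, intersection and sum preserve EPAD-definability. For a union, $K+K'$ colours suffice, and for an intersection $KK'$. For a sum, fix a decomposition of each element and use the pair of colours of its summands.

Now let $N$ be $K$-convex. Fix a decomposition of each element of $N^*$, and record for each colour the parity of the number of summands of that colour. If $n$ and $n'$ have the same record, all their summands together can be grouped into pairs of equal colour. The midpoints of these pairs lie in $N$ and add up to $(n+n')/2$. Thus $N^*$ is $2^K$-convex.

To define $N^*$, take a decomposition of $n\in N^*$ with the least sum of squares among those with the same number of summands. Two different summands of the same colour could be replaced by two copies of their midpoint, which would lower that sum. So there are at most $K$ different summands, and
\[
n\in N^*\iff\exists n_1,\dots,n_K\ \Bigl(n=\sum_t n_t\ \wedge\ \bigwedge_t\bigl(n_t=0\ \vee\ \exists d\in N\ \ d\mid n_t\bigr)\Bigr).\qedhere
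\]
\end{proof}

\section{Correctness of the Reductions}
\label{sec:reductions}

In this section we assume that $e$ has been intersected with $\top y\top$ for each of its variables $y$. This preserves witnesses and admissibility. It ensures that every word matching a coloured expression $\hat e$ has, for each $y$, a factor matching $T_y$.

\subsection{Rare Letters}

\begin{proof}[Proof of Lemma~\ref{lem:rare}]
Let $e$ have $k$ variables, and discard the letters of $R$ that do not occur in $w$. Write $\sigma(y)=p_ya_yq_y$ with $a_y\in R$. Each value has at most $n$ occurrences in $w$. Cut $w$ at both ends of all these occurrences and on both sides of every letter of $R$. This gives nonempty segments $w=x_1\cdots x_N$ with $N\le2kn+2n+1$.

Regard the $x_i$, $p_y$ and $q_y$ as unknowns, subject to the following conditions.
\begin{enumerate}
\item If the segment $x_i$ is a letter of $R$, then $x_i$ equals that letter. Otherwise $x_i\in(\Gamma\setminus R)^+$.
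\item Consider $y$ and $i$ with $x_i=a_y$. If $w$ has an occurrence $x_j\cdots x_{j'}$ of $\sigma(y)$ whose distinguished letter is $x_i$, require
\[
p_y=x_j\cdots x_{i-1},\qquad q_y=x_{i+1}\cdots x_{j'}.
\]
Otherwise require that $p_y$ is not a suffix of $x_1\cdots x_{i-1}$, or that $q_y$ is not a prefix of $x_{i+1}\cdots x_N$, choosing an alternative that holds in $w$.
\end{enumerate}
In every solution of these conditions, the occurrences of $p_ya_yq_y$ in $x_1\cdots x_N$ are exactly the listed ranges $x_j\cdots x_{j'}$. There is at least one for each $y$.

Colour each letter with the index of its segment and with two flags saying whether it is the first and whether it is the last letter of the segment. Let $T_y$ be a variable-free expression for the words that begin with the first letter of segment $j$ and end with the last letter of segment $j'$, for some range listed for $y$. Condition \eqref{eq:faithful} then holds for every solution of (1) and (2). The expression $\hat e$ is variable-free, so it has a deterministic automaton of bounded size that reads colours and types of letters. We add the regular constraints:
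\begin{enumerate}
\item[3.] The coloured copy of $x_i$ leads between the same two states as it does in the accepting run on the coloured copy of $w$.
\end{enumerate}
By Lemma~\ref{lem:colour}, every solution of (1)--(3) gives a witness of $e$.

A word $u$ is not a prefix of $v$ if and only if $v$ is a proper prefix of $u$, or $u=tau'$ and $v=tbv'$ for letters $a\ne b$. Replace each negative condition in (2), symmetrically for suffixes, by the alternative that holds in $w$, naming $a$ and $b$ as constants. We obtain a satisfiable system of word equations with regular constraints.

Map every letter other than the constants to a fixed letter of the same type that is not a constant. This preserves solutions. So the system is satisfiable over a subalphabet whose size, like the size of the system, is bounded in terms of $|e|$ and $n$. Up to renaming, we can list all systems within these bounds, decide which are satisfiable, and find a solution of each satisfiable one. The largest total length of these solutions gives $g(|e|,n)$.
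\end{proof}

\subsection{Eliminating a Periodic Value}

\begin{proof}[Proof of Lemma~\ref{lem:periodic}]
Let $(w,\sigma)$ be the witness, with $\sigma(y_0)\in\alpha\beta^*\gamma$. The primitive root of $\beta$ has an unbordered conjugate, namely its Lyndon conjugate~\cite[Ch.~5]{lothaire}. We may thus assume that $\beta$ is unbordered, $m=|\beta|\le n$ and $|\alpha|,|\gamma|\le2n$. Distinct occurrences of $\beta$ are then disjoint.

\emph{Colouring.} Take the letters of $\Gamma$ as separators and fresh letters $1,\dots,m$ as low letters. Put $\pi(i)=\beta[i]$, and let $\pi$ fix $\Gamma$. The \emph{true colouring} of a word replaces every occurrence of $\beta$ by $\theta=12\cdots m$. For $p\in\Gamma^*$, let $\tilde p$ be the product of the classes $\pi^{-1}(p[i])$.

If $|\sigma(y)|\le5n$, put $T_y=\widetilde{\sigma(y)}$. Such a variable will keep its value. Otherwise write $\sigma(y)=p_yc_yq_y$, with $m\le|p_y|,|q_y|\le3n$, so that no occurrence of $\beta$ in $\sigma(y)$ crosses either end of $c_y$. This is possible because the occurrences are disjoint. For $y_0$ choose $p_{y_0}=\alpha\beta$ and $q_{y_0}=\beta\gamma$, so that $c_{y_0}\in\beta^*$. Since $|p_y|,|q_y|\ge m$, we have:
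\begin{quote}
$(*)$ For any word $c$, the middle part of an occurrence of $p_ycq_y$ gets the same true colouring in every context.
\end{quote}
The colouring of $c_y$ either lies in $\theta^*$ or is a solid word between two powers of $\theta$. Accordingly, put
\[
T_y=\tilde p_y\,x_y\,\tilde q_y\qquad\text{or}\qquad T_y=\tilde p_y\,x_y\,\hat y\,x'_y\,\tilde q_y,
\]
with low variables $x_y,x'_y$ and a high variable $\hat y$, and give these variables the corresponding values. By $(*)$, condition \eqref{eq:faithful} holds for the true colouring of $w$. There are at most $k-1$ high variables, since $y_0$ contributes none.

\emph{Shortening the code.} Compress $\hat e$ by Lemma~\ref{lem:compress}, and let
\[
E=\hat e^\sharp\ \cap\ \neg\bigl(\top\,\beta[1]\,[\eps]\,\beta[2]\,[\eps]\cdots[\eps]\,\beta[m]\,\top\bigr).
\]
Fix the present values of the low variables and restrict the alphabet to $\Gamma\cup\{[\theta^j]:j\ge0\}$. Then $E$ is an admissible expression of bounded size with fewer than $k$ variables, and the true colouring of $w$ provides a witness. By assumption, $E$ has a witness of length at most $f_{k-1}(|E|)$.

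\emph{Shortening the gaps.} Let $[\theta^{j_1}],\dots,[\theta^{j_t}]$ be the distinct gap letters of this witness. Consider the following conditions on $j_1,\dots,j_t$ and on the exponents of the low variables:
\begin{itemize}
\item the numbers $j_1,\dots,j_t$ are pairwise distinct;
\item for each bracket $[C]$ of $E$, every $\theta^{j_i}$ that now matches $C$ still does;
\item for each bracket $[C]$ with $C$ flat, every $\theta^{j_i}$ that now fails to match $C$ still fails.
\end{itemize}
By Lemma~\ref{lem:arith}, these conditions form a satisfiable EPAD formula. It belongs to a finite list that can be computed from $|e|$, $n$ and $f_{k-1}$. Deciding the formulas of that list and solving the satisfiable ones gives a computable bound on some solution of ours. Take such a solution and change the exponents accordingly. By Lemmas~\ref{lem:rename} and~\ref{lem:compress}(2), we obtain a witness of $E$ for the new values of the low variables.

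\emph{Decoding.} By Lemma~\ref{lem:compress}(3), this witness codes a word $\hat w\in\Lang_{\hat\sigma}(\hat e)$ of bounded length. It is the true colouring of $w'=\pi(\hat w)$. Indeed, an occurrence of $\beta$ in $w'$ cannot consist only of separators, by the second part of $E$. So it meets a block $\theta$, and it coincides with that block because $\beta$ is unbordered.

Under $\hat\sigma$, all words of $T_y$ have the same projection, which we call $\sigma'(y)$. Some factor of $\hat w$ matches $T_y$. By $(*)$, every occurrence of $\sigma'(y)$ in $w'$ then has a colouring that matches $T_y$; for the variables that kept their values this is immediate. Thus \eqref{eq:faithful} holds, and $(w',\sigma')$ is the required witness of $e$.
\end{proof}

\subsection{Changing the Scale}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Call the words of $M^-$ \emph{markers}, and index their letters from $-\ell$ to $\ell$. A position of a word is \emph{marked} if its $\ell$-window exists and is a marker. A position $i$ of a word $z$ is \emph{compatible} with a marker $\mu$ if $z[i+j]=\mu[j]$ whenever both sides are defined. If a position of $z$ becomes marked when $z$ is placed in some context, it is compatible with a marker.

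If $i$ and $i+j$ were both compatible with $\mu$, with $1\le j\le\ell$, then
\[
\mu[0..j-1]=z[i..i+j-1]=\mu[-j..-1],
\]
contrary to rigidity. Therefore:
\begin{quote}
$(\dagger)$ Among any $\ell+1$ consecutive positions of a word, at most $k$ are compatible with a marker.
\end{quote}

\emph{Colouring.} The \emph{label} of a marked position is the triple $(a,\mu,a')$, where $\mu$ is its $\ell$-window. Here $a$ is the letter just before the window if that letter exists and begins some word of $M$, and $a=\bot$ otherwise. The component $a'$ is defined symmetrically. There are at most $k(k+1)^2$ labels.

Take the labels as separators and $\Gamma$ as the set of low letters. Put $\pi(a,\mu,a')=\mu[0]$, and let $\pi$ fix $\Gamma$. The \emph{true colouring} of a word replaces each marked position by its label. The colour of a position is determined by its $(\ell+1)$-window when that window exists. Let $\hat w$ be the true colouring of $w$.

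Consider a value $z=\sigma(y)$. Since $z$ has a factor in $M$, it has marked positions whose $(\ell+1)$-windows exist in $z$. Write $z=p_yc_yq_y$, where $c_y$ runs from the first such position to the last. Then $|p_y|,|q_y|\ge\ell+1$. Hence $c_y$ has the same colouring $\hat c_y$ in every occurrence of $z$. This colouring is solid; let $b_y$ and $b'_y$ be its first and last letters.

A compatible position of $z$ that lies in $p_y$ must be one of the first $\ell+1$ positions, since otherwise it would belong to $c_y$. By $(\dagger)$ there are at most $k$ of them. Write $p_y=u_0a_1u_1\cdots a_tu_t$, where $a_1,\dots,a_t$ are the letters at these positions. Define
\[
P_y=x_0\,\pi^{-1}(a_1)\,x_1\cdots\pi^{-1}(a_t)\,x_t,
\]
where $x_i$ is a fresh low variable whose value is fixed to $u_i$. Define $Q_y$ from $q_y$ in the same way. Regard $y$ as a high variable with value $\hat c_y$, and put
\[
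T_y=P_y\,(y\cap b_y\top\cap\top b'_y)\,Q_y .
\]
Every word of $T_y$ projects to $z$, and every occurrence of $z$ in $w$ has its colouring in $T_y$. So \eqref{eq:faithful} holds and $\hat w$ matches $\hat e$.

\emph{The expression $e'$.} Let $W=\enc{\hat w}$ and $\sigma'(y)=\enc{\hat c_y}^\circ$. The \emph{links} of a code $[u_0]b_1\cdots b_r[u_r]$ are the triples $(b_i,u_i,b_{i+1})$ for $0\le i\le r$, where $b_0={\vdash}$ and $b_{r+1}={\dashv}$ are end symbols. Let $e'$ be the intersection of $\hat e^\sharp$ with the condition that every link of the text is a link of $W$.

This condition is variable-free. It needs only the singletons of the separators and, for each pair of separators or end symbols, one class of permitted gaps. Since the low variables have fixed values, each bracket is an ordinary class. Thus $e'$ is admissible, has the same variables as $e$, and has size bounded in terms of $|e|$. The pair $(W,\sigma')$ is a witness.

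\emph{Proof of (a).} Let $R$ consist of the labels $(a,\mu,a')$ with $a\mu a'\in M$. Their occurrences in $W$ correspond to the occurrences of words of $M$ in $w$. The middle of any such occurrence in $\sigma(y)$ lies in $c_y$.

\emph{Proof of (b).} By Lemma~\ref{lem:compress}, a witness of $e'$ of length $n$ codes a word
\[
\hat v=u_0b_1u_1\cdots b_ru_r\in\Lang_{\hat\tau}(\hat e),\qquad r\le n,
\]
for a proper assignment $\hat\tau$. We first show that $\hat v$ is the true colouring of $v=\pi(\hat v)$.

Write the marker in $b_i$ as $\lambda_ia_i\nu_i$, with $|\lambda_i|=|\nu_i|=\ell$. For the end symbols, let all three words be empty. Each link $(b_i,u_i,b_{i+1})$ comes from an occurrence in $w$ of the word
\[
F_i=\lambda_ia_i\,u_i\,a_{i+1}\nu_{i+1}.
\]
This occurrence is a prefix of $w$ if $i=0$, and a suffix if $i=r$. In particular, $u_ia_{i+1}\nu_{i+1}$ begins with $\nu_i$, and $\lambda_ia_iu_i$ ends with $\lambda_{i+1}$. By induction from the right, the position of $b_i$ in $v$ is followed by $\nu_i$. By induction from the left, it is preceded by $\lambda_i$.

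Hence the gap $u_i$ sits in the same word $F_i$ in $v$ as in $w$, and $F_0$ and $F_r$ are a prefix and a suffix of $v$. Except where the text ends, $F_i$ contains the $\ell$-windows of all positions of $u_i$, the $\ell+1$ letters after $b_i$, and the $\ell+1$ letters before $b_{i+1}$. So no position in a gap is marked in $v$, and each $b_i$ is the correct label of its position.

Next, put $\tau(y)=p_y\,\pi(\hat\tau(y))\,q_y$. All words of $T_y$ under $\hat\tau$ project to $\tau(y)$. To prove \eqref{eq:faithful}, we must show that every occurrence of $\tau(y)$ in $v$ has its colouring in $T_y$. At least one occurrence does, since $\hat v$ matches $\hat e$. As $|p_y|,|q_y|\ge\ell+1$, the middle parts of all occurrences have the same colouring. This is therefore $\hat\tau(y)$, and it begins with $b_y$ and ends with $b'_y$.

The label $b_y$ determines the $\ell$-window of position $|p_y|+1$. Thus $\tau(y)$ and $\sigma(y)$ agree on their first $|p_y|+\ell+1$ letters, and so have the same compatible positions within $p_y$. It follows that the part $p_y$ of every occurrence of $\tau(y)$ has its colouring in $P_y$. The same argument applies to $q_y$ and $Q_y$.

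By Lemma~\ref{lem:colour}, $(v,\tau)$ is a witness of $e$. Each value contains the marker of $b_y$, and $v$ has exactly $r\le n$ occurrences of markers.

\emph{Proof of (c).} Put $d=\ell+2\le2(\ell+1)$, and suppose that $z=\sigma(y)$ has no $d$-rigid position. Let $J$ be the set of positions $i$ with $2d<i\le|z|-2d$. By $(\dagger)$, the first $2d$ positions of $z$ include at most $4k$ marked ones, and so do the last $2d$. If $J$ has no marked position, then $|\sigma'(y)|\le16k$ and we are done.

Otherwise consider $z_0=z[d+1..|z|-d]$. At each boundary between letters of $z_0$, the word $z$ has a centred square $xx$ with $1\le|x|\le d$. All local periods of $z_0$ are therefore at most $d$. By critical factorization, $z_0$ has a period $d'\le d$.

The $(\ell+1)$-windows of the positions in $J$ lie in $z_0$, so the colouring of $J$ has period $d'$ too. By $(\dagger)$, one period contains at most $2k$ separators. The part of $\sigma'(y)$ from the first to the last separator in $J$ thus has a period of length at most $4k$. At most $8k$ letters precede this part, and at most $8k$ follow it. This proves (c).
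\end{proof}

\section{Applications and Limits}

\subsection{Replacement and Capture Groups}
\label{sec:ops}

Let $\mathsf{replace}(x,y,z)$ replace the first occurrence of $y$ in $x$ by $z$, leaving $x$ unchanged if there is none. Let $\mathsf{replaceAll}(x,y,z)$ replace nonoverlapping occurrences from left to right, leaving $x$ unchanged if $y=\eps$.

\begin{corollary}[String operations]
Over a finite alphabet, satisfiability is decidable for conjunctions of constraints of the following kinds:
\begin{enumerate}
\item admissible memberships;
\item arbitrary Boolean combinations of equality, prefix, suffix, containment and regular membership tests, on terms built with concatenation and $\mathsf{replace}$;
\item $\mathsf{replaceAll}(x,y,z)\in L$, where $L$ is regular and $x,y,z$ are any variables;
\item $x\in L\wedge x'=\mathsf{replaceAll}(x,u,z)$, where $L$ is regular, $u$ is a constant word, and $x$ has no other occurrence in the conjunction.
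\end{enumerate}
\end{corollary}

\begin{proof}
We translate everything into the fragment of Theorem~\ref{thm:dec}. The tests in (2) are flat, so they may be negated. Name each $\mathsf{replace}$ subterm by a fresh variable. The definition $x'=\mathsf{replace}(x,y,z)$ is expressed, with fresh variables $p$ and $q$, by
\[
\bigl(x\in\neg(\top y\top)\wedge x'=x\bigr)\ \vee\ \bigl(x=pyq\ \wedge\ py\in\neg(\top y\,\Gamma\,\top)\ \wedge\ x'=pzq\bigr).
\]

For (3), the case $y=\eps$ is the constraint $x\in L$. For $y\ne\eps$, take a deterministic automaton for $L$, and let $L_{s,s'}$ be a variable-free expression for the words leading from state $s$ to state $s'$. Form a disjunction over the possible state transformations $\delta$ of $z$, each of which is a regular constraint on $z$. Build a graph on the states with an edge from $s$ to $\delta(s')$ labelled
\[
L_{s,s'}\,y\ \cap\ \neg(\top y\,\Gamma\,\top)
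\]
for all $s,s'$. For each accepting $s'$, add an edge from $s$ to a new final state, labelled $L_{s,s'}\cap\neg(\top y\top)$. An edge of the first kind reads $x$ up to the end of its next replaced occurrence, and an edge of the second kind reads the remainder. Kleene's construction turns the graph into an admissible expression for $x$.

For (4), replacing $u$ by a fresh letter is a rational transduction, so the image of $L$ is effectively regular. Substituting the variable $z$ for that letter in an ordinary regular expression for the image gives an admissible expression for $x'$.
\end{proof}

In (4), only the subject $x$ has to be used once, as under the tree property. The replacement $z$ and the result $x'$ may enter arbitrary equations.

For backreferences we use the semantics of~\cite{fs}: a reference repeats the most recent capture of its variable, or $\eps$ if there is none.

\begin{corollary}[Backreferences]
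Over a finite alphabet, nonemptiness of the intersection of finitely many regular expressions with backreferences is decidable, provided that no capture group lies under a star. References may lie under any number of stars.
\end{corollary}

\begin{proof}
Distribute the unions that lie above captures. In each resulting alternative, every capture is executed exactly once. Each reference then refers to one fixed capture, or to none, in all its iterations. Give each capture its own variable $y$. Replace the capture of a subexpression $e$ by $y\cap e$, its references by $y$, and unbound references by $\eps$. The resulting expressions have no complement, so Theorem~\ref{thm:dec} applies.
\end{proof}

\subsection{The Limits of the Fragment}

\begin{theorem}[Undecidability with a complemented star]\label{thm:undec}
If atoms $x\notin(y\cup z)^*$ are added to the fragment of Section~\ref{sec:fragment}, satisfiability is undecidable, even over a one-letter alphabet.
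\end{theorem}

\begin{proof}
Represent $n$ by $a^n$, so that concatenation is addition. Let $y=a^n$ with $n\ge2$, let $z=ya$, and consider
\[
x\notin(y\cup z)^*\ \wedge\ xy\in(y\cup z)^*\ \wedge\ xz\in(y\cup z)^*.
\]
We claim that this holds exactly when $|xz|=n^2$.

Suppose that it holds. No representation of $|x|+n$ as a sum of copies of $n$ and $n+1$ can use $n$, since $|x|$ has no representation. Hence $|x|+n=i(n+1)$ with $i<n$. Likewise no representation of $|x|+n+1$ uses $n+1$, so $n$ divides $i(n+1)+1$. This forces $i=n-1$ and $|xz|=n^2$.

Conversely, let $|x|=n^2-n-1$. Then $|xy|=(n-1)(n+1)$ and $|xz|=n^2$. But $|x|$ lies strictly between $(n-2)(n+1)$ and $(n-1)n$, so it is too large for $n-2$ summands and too small for $n-1$.

The cases $n=0,1$ are handled by disjunction. Thus squaring is definable, and with it multiplication. Hilbert's tenth problem~\cite{matiyasevich} therefore reduces to satisfiability.
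\end{proof}

General length constraints cannot be added either, since Gambhir~\cite{gambhir} has shown that word equations with length equalities are undecidable. The monadic length constraints supported by CertiStr are regular and so belong to the fragment.

\section{Related Works}

\emph{Propagation-based string solvers.}
CertiStr~\cite{certistr} is complete under the tree property. Hague et al.~\cite{rcp} prove propagation in both directions complete for a class containing the straight-line and chain-free fragments. They also show that it cannot refute all unsatisfiable word equations with regular constraints, even with cuts and Nielsen transformations. Chen et al.~\cite{replaceall} decide straight-line constraints with \textsf{replaceAll} and variable replacement strings, and prove undecidability when patterns may be variables. Our corollary restricts \textsf{replaceAll} in a different way and leaves the equations unrestricted.

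\emph{Negated containment.}
The closest work on the negative side is that of Havlena, He\v{c}ko, Hol\'ik and Leng\'al~\cite{notcontains}, mentioned in the introduction. Theorem~\ref{thm:dec} allows any number of negated containments with arbitrary equations. It also allows them inside further complements and stars.

\emph{Capture groups.}
Freydenberger and Holldack~\cite{fh} and Freydenberger and Schmid~\cite{fs} study expressions in which neither captures nor references lie under stars, by translating them into word equations. Without this restriction, intersection emptiness is undecidable~\cite{cn}, even for deterministic expressions~\cite{fs}. Our result shows that, for decidability of this problem, it suffices to keep the captures outside stars.

\emph{Divisibility.}
Over one letter, our fragment expresses EPAD, which Barros, Cadilhac and P\'erez~\cite{bcp} have shown to be NEXP-complete. The exchange of two summands for their midpoint in Lemma~\ref{lem:arith} is the parity argument of Eisenbrand and Shmonin~\cite{es}. Piskac and Kuncak~\cite{pk} use bounds from the same paper for linear arithmetic with stars. Here the bounds must be uniform in the parameters and must survive nesting.

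\emph{Factorizations of solutions.}
Cutting words at positions with prescribed contexts goes back to Karhum\"aki, Mignosi and Plandowski~\cite{kmp}. Letting the radius of the contexts vary is central to Plandowski's algorithm~\cite{plandowski}. Replacing blocks by letters and treating their lengths arithmetically follows Je\.z~\cite{jez}. Lemma~\ref{lem:compress} is a composition argument in the style of Feferman and Vaught~\cite{fv}, and the bound on the number of new witnesses is a standard use of controlled bad sequences~\cite{ffss}. The additional requirement in our setting is that decoding must preserve the absence of occurrences as well as their presence. Lemma~\ref{lem:scale} achieves this with an expression whose size is independent of the radius.

\section{Conclusion and Future Works}

We have shown that word equations remain decidable when their regular constraints mention variables and use intersection, complement and star, as long as no variable lies under a complemented star. This gives a decidable domain in which a solver can retain the correlations created by repeated variables, first-occurrence replacement, and captures outside stars.

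Two tasks remain. First, the exact complexity is open: our bound passes through Dickson's lemma, and we do not know whether a primitive recursive one exists. Second, the procedure has been neither implemented nor checked in a proof assistant. The operations of Section~\ref{sec:operations} are syntactic, and would be a natural starting point for extending a certified symbolic automata library.

\end{document}
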